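# MAXIMALITY OF THE PATH DIFFERENTIABLE CLASS FOR CONVERGENCE OF PROXIMAL (SUB)GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded runs of incremental proximal subgradient methods have stationary accumulation points if the functions are Clarke-regular or, more generally, path differentiable. We prove a converse. Let $h$ be *any* locally Lipschitz function that is not path differentiable, and fix nonincreasing, vanishing, nonsummable stepsizes. Then there is a path differentiable $g$ such that the gradient method for $h(x)+g(x,y)$, from a set of starting points of positive measure, meets only points of differentiability and approaches a closed curve containing no Clarke stationary point. The same holds for $h(x_1)-h(x_2)+h(x_3)-h(x_4)+g(x,y)$ with a Clarke-regular $g$. Hence, among the classes that contain the regular functions and are closed under sums, differences and adding dummy variables, the path differentiable class is the largest on which these methods converge. For the inexact proximal subgradient method with worst-case subgradients, the regular $g$ can be chosen independently of the stepsizes, and convex if $h$ is univariate.

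**Key words.** proximal gradient methods, incremental methods, Clarke regularity, path differentiability, necessary conditions for convergence.

**MSC codes.** 90C30, 90C26, 49J52, 65K05

## 1. Introduction.

The subject of this paper is the problem

$$\min_{x\in D}\ f(x):=\sum_{i=1}^m\big(h_i(x)+g_i(x)\big),\tag{1.1}$$

with a closed convex set $D\subset\mathbb R^n$ and locally Lipschitz functions $h_i,g_i$. Incremental proximal subgradient methods visit the summands in turn, making a subgradient step on $h_i$ and a proximal step on $g_i$. Solodov [14] proved that they converge, in a sense recalled in Section 3, whenever all the functions are Clarke-regular. He also noted that regularity excludes important models, such as ReLU networks. Those models involve differences of regular functions. This raises the question of how far the regular class can be enlarged before convergence is lost.

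One enlargement is known. A locally Lipschitz $h$ is *path differentiable* if, for every Lipschitz curve $x:[0,1]\to\mathbb R^n$ and almost every $t$, its Clarke subdifferential obeys the chain rule

$$(h\circ x)'(t)=\langle v,\dot x(t)\rangle\qquad\forall\,v\in\partial h(x(t)).\tag{1.2}$$

The notion goes back to [16, 6], and the name is from [4]. These functions form a linear space that contains the regular functions and the locally Lipschitz tame ones [9, Section 5]. The chain rule underlies the analysis of subgradient methods in [9, 4, 5] and of incremental methods in [12, 11]. The recent extensions [1, 15] also rely on it, directly or through regularity. In all these works it is a sufficient condition, used to make $f$ a Lyapunov function.

We show that every violation of (1.2) can be turned into a failure of the methods. Write

$$h^\sharp(x_1,x_2,x_3,x_4)=h(x_1)-h(x_2)+h(x_3)-h(x_4).$$

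Let $h$ be locally Lipschitz and not path differentiable. Let the stepsizes be vanishing and nonsummable, with $\alpha_{k+1}/\alpha_k$ bounded. We prove the following.

- There is a regular $g$, with four additional variables, such that the gradient method for $h^\sharp+g$ stays bounded and has no stationary accumulation point, for a set of starting points of positive measure (Theorem 4.3). Only true gradients are used. The function $g$ depends on the stepsizes.
- One copy of $h$ suffices, with five additional variables, if $g$ is only required to be path differentiable (Theorem 4.4).
- For the inexact proximal subgradient method of [14] applied to $h^\sharp+g$, with worst-case subgradients, one regular $g$ serves for all such stepsizes. It is convex if $h$ is univariate (Theorem 4.7).

The question above thus has an exact answer for classes closed under sums, differences and adding dummy variables (Corollary 4.5). For such a class containing the regular functions, a very weak guarantee for the plain gradient method forces (1.2), and with it the full conclusion of [14]. Some closure assumption is needed, because an individual function can violate (1.2) harmlessly (Example 3.2).

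The closest earlier work is that of Daniilidis and Drusvyatskiy [8]. They construct a particular Lipschitz function on $\mathbb R^4$, a subgradient selection and a starting point, for which no accumulation point is stationary. We borrow their idea of removing stationarity from a cycle by adding two variables. Ríos-Zertuche [13] gives path differentiable examples in which the iterates fail to converge, or some accumulation points are nonstationary. From there we take the device of prescribing gradients along a sequence by small bumps. In both papers the function is designed for the purpose. Here $h$ is given. Its chain rule may fail only on a nowhere dense subset of a single curve, and in the gaps of that subset its subgradients may oppose the desired motion. Crossing these gaps is the main difficulty.

We write $\mathbb B$ for the closed unit ball and $|\cdot|$ for Lebesgue measure. The projection onto $D$ is $P_D$, and its normal cone is $N_D$. Four classical facts will be used.

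**(F1)** The set $\partial h(x)$ is the convex hull of the limits of $\nabla h(x^j)$, where $x^j\to x$ within any prescribed full-measure set of differentiability points [7, Theorem 2.5.1].

**(F2)** A Lipschitz map and its derivative coincide with a $C^1$ map and its derivative outside a set of arbitrarily small measure [10, Section 6.6].

**(F3)** Let $\varphi$ and $\xi$ be continuous on a compact set, with $\varphi(y')-\varphi(y)-\langle\xi(y),y'-y\rangle=o(\|y'-y\|)$ uniformly on it. Then $\varphi$ has a $C^1$ extension whose gradient equals $\xi$ on that set [10, Section 6.5].

**(F4)** For a Lipschitz $u:\mathbb R\to\mathbb R$ and a measurable $K$, we have $|u(K)|=0$ if and only if $u'=0$ a.e. on $K$. This follows from the area formula [10, Section 3.3].

## 2. Description of the algorithms.

The general scheme is Algorithm 2.1 of [14]. It starts from $x^{-1}=x^0\in D$.

**ALGORITHM 2.1. [Incremental Proximal Subgradient Method]**

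1. Given $x^k$, put $y^{k,0}=x^k$.
2. For $i=1,\dots,m$, take any $v^{k,i}\in\partial h_i(y^{k,i-1})$ and any $y^{k,i}$ with
$$0\in\beta_k\partial g_i(y^{k,i})+y^{k,i}-y^{k,i-1}+\alpha_kv^{k,i}+\varepsilon_{k,i}\mathbb B.\tag{2.1}$$
3. Put $x^{k+1}=P_D\big(y^{k,m}+\gamma_k(x^k-x^{k-1})\big)$.

Throughout, the parameters $\alpha_k,\beta_k>0$ and $\gamma_k,\varepsilon_{k,i}\ge0$ satisfy

$$\alpha_k\to0,\qquad\sum_k\alpha_k=\infty,\tag{2.2}$$

$$\beta_k/\alpha_k\to1,\qquad\gamma_k/\alpha_k\to0,\qquad\varepsilon_{k,i}/\alpha_k\to0.\tag{2.3}$$

A run is *bounded* if $\{x^k\}$ and all $\{y^{k,i}\}$ are bounded. The stationary set is

$$S=\{x\in D\mid0\in F(x)+N_D(x)\},\qquad F=\sum_{i=1}^m(\partial h_i+\partial g_i).$$

For regular functions $F=\partial f$, so $S$ is the set used in [14]. In general $F\supset\partial f$, so a point outside $S$ is not Clarke stationary either.

The simplest instance has $m=1$, $g_1=0$, $D=\mathbb R^n$, and no momentum or errors. We also remove the freedom in choosing subgradients.

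**ALGORITHM 2.2. [Gradient Method]** If $f$ is differentiable at $x^k$, put $x^{k+1}=x^k-\alpha_k\nabla f(x^k)$. Otherwise the run is undefined.

For given stepsizes, we say that the gradient method *fails on $f$* if there is a closed curve $\Gamma$ with two properties:

- $0\notin\partial f(x)$ for all $x\in\Gamma$;
- for a set of starting points of positive measure, the run is defined and bounded, and all its accumulation points lie in $\Gamma$.

Such a failure has positive probability under random initialization with an everywhere positive density. It affects every oracle that returns the gradient where one exists.

The negative results use one more condition, which holds for all nonincreasing stepsizes:

$$\Lambda:=\sup_k\alpha_{k+1}/\alpha_k<\infty.\tag{2.4}$$

## 3. Convergence analysis.

We first record the sufficiency of (1.2). For regular functions this is [14, Theorem 3.3]. The extension uses the standard argument of [2, 9, 4], and we claim no novelty for it.

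**THEOREM 3.1.** *Let all $h_i,g_i$ be path differentiable, and let $\bar X$ be the set of accumulation points of a bounded run of Algorithm 2.1. Then every accumulation point of $\{f(x^k)\}$ belongs to $f(S\cap\bar X)$. In particular, $S\cap\bar X\ne\emptyset$. If $f(S)$ has empty interior, then $\bar X\subset S$.*

*Proof.* Write $x^{k+1}=x^k-\alpha_kd^k$. The vector $d^k$ is the sum of the subgradients used in (2.1), a term tending to zero, and an element of $N_D(x^{k+1})$. The norm of the last one is at most the norm of the rest [14, Lemma 3.2]. Hence $\{d^k\}$ is bounded. Since $y^{k,i}-x^k\to0$, every accumulation point of $\{(x^k,d^k)\}$ lies in the graph of $F+N_D$.

Interpolate the iterates linearly, giving step $k$ the duration $\alpha_k$. Every sequence of time shifts tending to infinity has a subsequence converging locally uniformly to a Lipschitz curve $x(\cdot)$ in $\bar X$. Given $t$ and $\epsilon>0$, all $d^k$ with $k$ large and $x^k$ near $x(t)$ lie in the closed convex set $F(x(t))+N_D(x(t))+\epsilon\mathbb B$. Therefore $-\dot x\in F(x)+N_D(x)$ a.e.

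Normal vectors are orthogonal to $\dot x$, so (1.2) gives $(f\circ x)'=-\|\dot x\|^2$ a.e. A solution starting outside $S$ is not constant on any initial interval. Thus

$$x(0)\notin S\quad\Longrightarrow\quad f(x(t))<f(x(0))\quad\forall\,t>0.\tag{3.1}$$

The accumulation points of $\{f(x^k)\}$ form an interval $[c_-,c_+]$. By (3.1), every point of $\bar X$ with value $c_-$ belongs to $S$.

Let $c_-<c<c'<c_+$. Along the interpolation, $f$ rises from $c$ to $c'$ infinitely often without falling below $c$. The durations of these passages are bounded below by some $\tau>0$. Shifting to their starting times gives a limit curve with $f(x(\tau))\ge f(x(0))=c$. Hence $x(0)\in S$.

The value $c_+$ is covered because $f(S\cap\bar X)$ is closed. Finally, if $f(S)$ has empty interior, then $c_-=c_+$, and so $\bar X\subset S$. ∎

The most direct converse of this theorem is false.

*Example 3.2.* Let $E\subset\mathbb R$ be compact and nowhere dense, with $|E|>0$, and let $h=\operatorname{dist}(\cdot,E)$. Then $\partial h=[-1,1]$ on $E$, so $h$ is not path differentiable. Nevertheless, the conclusions of Theorem 3.1 hold for $f(x)=h(x_1)+g(x)$ on $D=\mathbb R^n$, for every $n$ and every $g\in C^1$.

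To see this, consider a solution of $-\dot x\in\partial f(x)$. Up to a null set of times, $(f\circ x)'=-\|\dot x\|^2$ unless $x_1(t)\in E$ and $\dot x_1(t)\neq0$. Suppose that $x_1(t)\in E$ and $\dot x_1(t)>0$, the other sign being symmetric. At times arbitrarily close to $t$, the coordinate $x_1$ increases through intervals where $h'=1$. By continuity, $\partial g/\partial x_1\le-1$ at $x(t)$. Since $(h\circ x_1)'=0$ at almost all such $t$, we get $(f\circ x)'\le-\dot x_1-\sum_{i\ge2}\dot x_i^2<0$. So (3.1) holds, and the rest of the proof applies.

## 4. Nonconvergence analysis.

We begin with a general tool that converts a periodic motion with positive energy gain into a failure of the gradient method. The energy viewpoint is that of dissipative systems [17].

A *null field* on $\mathbb R^d$ is a set-valued map $\mathcal N$ with closed graph, whose values are linear subspaces, such that $\dot y\perp\mathcal N(y)$ a.e. along every Lipschitz curve. The *trivial* null field is $\mathcal N\equiv\{0\}$.

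Let $H:\mathbb R^N\to\mathbb R$ be locally Lipschitz. A *gaining cycle* for $H$ in $\mathbb R^d$ consists of a $C^1$ map $\Phi:\mathbb R^d\to\mathbb R^N$, a null field $\mathcal N$, and $T$-periodic functions $y,\xi:\mathbb R\to\mathbb R^d$, with $y$ Lipschitz and $\xi$ continuous. Writing $x(t)=\Phi(y(t))$ and $A(t)=\Phi'(y(t))$, we require that

$$-\dot y-A^\top\dot x\in\xi+A^\top\partial H(x)+\mathcal N(y)\quad\text{a.e.},\tag{4.1}$$

$$W:=\int_0^T\langle\xi,\dot y\rangle\,dt>0.\tag{4.2}$$

Inclusion (4.1) describes subgradient motion confined to the graph of $\Phi$ under the external force $-\xi$. If $H$ is path differentiable, multiplying (4.1) by $\dot y$ and integrating gives $W\le0$. So such functions have no gaining cycles.

**THEOREM 4.1.** *Suppose that $H$ has a gaining cycle in $\mathbb R^d$, and that the stepsizes satisfy (2.2) and (2.4). Then there is a path differentiable $g:\mathbb R^N\times\mathbb R^{d+2}\to\mathbb R$ such that the gradient method fails on $f(x,y)=H(x)+g(x,y)$. If the null field is trivial, $g$ can be taken Clarke-regular.*

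*Proof.* *Step 1: replacing the force by a gradient.* Let $p(t)=\rho(\cos(2\pi t/T),\sin(2\pi t/T))$, with $\rho>0$ chosen so that $\int_0^T\|\dot p\|^2=W$. Replace $y$ by $(y,p)$, $\xi$ by $(\xi,-\dot p)$, and $\mathcal N$ by $\mathcal N\times\{0\}$. Let $\Phi$ and $\mathcal N$ be independent of the new variables.

Then (4.1) still holds, and now $\int_0^T\langle\xi,\dot y\rangle=0$. Moreover, there is $c>0$ with $\|y(t)-y(s)\|\ge c|t-s|$ whenever $|t-s|\le T/2$. Hence $\varphi(y(t))=\int_0^t\langle\xi,\dot y\rangle$ is well defined on the curve. Uniform continuity of $\xi$ gives, uniformly,

$$\varphi(y(t))-\varphi(y(s))-\langle\xi(s),y(t)-y(s)\rangle=\int_s^t\langle\xi(\tau)-\xi(s),\dot y(\tau)\rangle\,d\tau=o(|t-s|).$$

By (F3), $\varphi$ extends to a $C^1$ function with $\nabla\varphi(y(t))=\xi(t)$.

Let $\Gamma$ be the closed curve traced by $z(t)=(x(t),y(t))$. For a constant $M$ to be fixed in Step 2, put

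$$g_0(x,y)=\varphi(y)+M\|x-\Phi(y)\|.$$

This function is regular [7, Theorem 2.3.10], and it is $C^1$ off the graph of $\Phi$. For $z=(x,y)\in\Gamma$, define the convex set

$$\Sigma(z)=\partial g_0(z)+\big(\{0\}\times\mathcal N(y)\big)=\big\{\big(\lambda,\ \nabla\varphi(y)-\Phi'(y)^\top\lambda+\nu\big)\ \big|\ \|\lambda\|\le M,\ \nu\in\mathcal N(y)\big\}.$$

The last two coordinates of every element of $\Sigma(z(t))$ equal $-\dot p(t)\ne0$.

*Step 2: sampling the cycle with true gradients.* Let $\Omega$ be the set of points $x$ for which there is a $C^1$ function $\tilde H$ such that $x$ is a member and a density point of $\{\nabla H=\nabla\tilde H\}$. By (F2) and the Lebesgue density theorem, $\Omega$ has full measure. Let $L(x)$ be the set of limits of $\nabla H$ along sequences in $\Omega$ converging to $x$. By (F1), $\partial H(x)=\operatorname{conv}L(x)$.

Put $t_k=\alpha_0+\dots+\alpha_{k-1}$ and $P=-\dot y-A^\top\dot x$. Let $\bar P^k$ be the mean of $P$ over $[t_k,t_{k+1}]$. Starting from $\Delta^0=0$, we make greedy choices in the manner of Blackwell [3].

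Given $\Delta^k$, choose $s_k\in[t_k,t_{k+1}]$ at which (4.1) holds and $\langle\Delta^k,P(s_k)-\bar P^k\rangle\ge0$. Write

$$P(s_k)=\xi(s_k)+A(s_k)^\top w+\nu^k,\qquad w\in\partial H(x(s_k)),\quad\nu^k\in\mathcal N(y(s_k)).$$

Choose $w^k\in L(x(s_k))$ with $\langle\Delta^k,A(s_k)^\top(w^k-w)\rangle\ge0$, and set

$$P^k=\xi(s_k)+A(s_k)^\top w^k+\nu^k,\qquad\Delta^{k+1}=(1-\alpha_k)\Delta^k+\alpha_k(\bar P^k-P^k).$$

The vectors $\nu^k,P^k,\bar P^k$ are bounded, and $\langle\Delta^k,\bar P^k-P^k\rangle\le0$. So, once $\alpha_k\le1$,

$$\|\Delta^{k+1}\|^2\le(1-\alpha_k)\|\Delta^k\|^2+C\alpha_k^2.$$

By (2.2), $\Delta^k\to0$.

Put $A_k=A(t_k)$ and $d^k=x(s_k)-x(t_k)=O(\alpha_k)$, and define

$$y^k=y(t_k)+\Delta^k-A_k^\top d^k.$$

Choose $x^k\in\Omega$ with $\|x^k-x(s_k)\|<\alpha_k^2$ and $\|\nabla H(x^k)-w^k\|<\alpha_k$. By the definition of $\Omega$, the admissible points form a set of positive measure. We may therefore also require that $x^k\ne\Phi(y^k)$ and that the $x^k$ be distinct. The points $z^k=(x^k,y^k)$ then lie off the graph of $\Phi$, and $z^k-z(s_k)\to0$.

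By (2.4), we have $x^{k+1}-x^k=O(\alpha_k)$ and $(A_{k+1}-A_k)^\top d^{k+1}=o(\alpha_k)$. In the following sum the other terms containing $d^k$ and $d^{k+1}$ cancel, and so

$$y^{k+1}-y^k+A_k^\top(x^{k+1}-x^k)=-\alpha_k\bar P^k+\Delta^{k+1}-\Delta^k+o(\alpha_k)=-\alpha_kP^k+o(\alpha_k).\tag{4.3}$$

The gradient that $g$ must have at $z^k$ is

$$u^k=(z^k-z^{k+1})/\alpha_k-(\nabla H(x^k),0).$$

Its $x$-component $\lambda^k$ is bounded, and we fix $M\ge\sup_k\|\lambda^k\|$. By (4.3),

$$u^k=\big(\lambda^k,\ \nabla\varphi(y(s_k))-A(s_k)^\top\lambda^k+\n u^k\big)+o(1),$$

where $\n u^k$ stands for the vector $\nu^k$ chosen above. Thus $\{u^k\}$ is bounded, and

$$\text{every accumulation point }(z,u)\text{ of }\{(z^k,u^k)\}\text{ satisfies }z\in\Gamma\text{ and }u\in\Sigma(z).\tag{4.4}$$

*Step 3: the function $g$ and the starting points.* Let $H_k$ be a $C^1$ function associated with $x^k\in\Omega$, regarded as a function of $z$. Put $\mu_k=1/(k+2)$. Each $z^k$ is isolated in the sequence. We can therefore choose disjoint balls $B_k=z^k+R_k\mathbb B$ that miss the graph of $\Phi$, such that

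$$R_k\le\mu_k\min\{\alpha_k,\operatorname{dist}(z^k,\Gamma)\}$$

and such that $\nabla g_0$ and $\nabla H_k$ oscillate by at most $\mu_k$ on $B_k$.

Choose a smooth cutoff $\chi_k$ with values in $[0,1]$, supported in the interior of $B_k$ and equal to $1$ near $z^k$, with

$$\|z-z^k\|\,\|\nabla\chi_k(z)\|\le\mu_k.$$

A slowly varying function of $\ln\|z-z^k\|$ has these properties. Next choose radii $r_k\downarrow0$ such that $\chi_k=1$ near $z^k+r_k\mathbb B$, and such that

$$U_k=\{z\in z^k+r_k\mathbb B\mid\nabla H=\nabla H_k\text{ at }z\}$$

occupies a fraction at least $1-2^{-k-2}$ of that ball. Define

$$Q_k(z)=\text{const}+\frac{\langle z^k-z^{k+1},z-z^k\rangle}{\alpha_k}+\frac{1-r_{k+1}/r_k}{2\alpha_k}\|z-z^k\|^2,$$

$$\psi_k=Q_k-H_k-g_0,\qquad g=g_0+\sum_k\chi_k\psi_k,$$

where the constant makes $\psi_k(z^k)=0$.

On $U_k$ the function $f=H+g$ is differentiable, with $\nabla f=\nabla Q_k$. Hence step $k$ of the gradient method maps $z^k+r_k\zeta\in U_k$ to $z^{k+1}+r_{k+1}\zeta$. The vectors $\zeta$ with $z^k+r_k\zeta\in U_k$ for all $k$ fill at least half of $\mathbb B$. For each of them, the run from $z^0+r_0\zeta$ is $\{z^k+r_k\zeta\}$, which is bounded and accumulates only on $\Gamma$.

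*Step 4: properties of $g$.* On $B_k$ we have $\nabla\psi_k=u^k-\nabla g_0(z^k)+O(\mu_k)$, and hence $|\psi_k(z)|\le C\|z-z^k\|$. It follows that

$$\nabla g=(1-\chi_k)\nabla g_0(z^k)+\chi_ku^k+O(\mu_k)\quad\text{on }B_k.\tag{4.5}$$

The bumps $\chi_k\psi_k$ have disjoint supports and uniformly bounded gradients, so $g-g_0$ is Lipschitz. Off $\Gamma$ their sum is locally finite, hence $C^1$, and $g$ is regular there. On $B_k$ we have $|g-g_0|\le2C\mu_k\operatorname{dist}(\cdot,\Gamma)$. So $g-g_0$ has derivative zero at every point of $\Gamma$.

Let $z\in\Gamma$, and apply (F1), discarding the null set $\Gamma$. Limits of gradients taken outside the balls belong to $\partial g_0(z)$. Limits of gradients taken inside them belong to $\Sigma(z)$, by (4.4), (4.5) and convexity. Therefore

$$\partial g(z)\subset\Sigma(z)\qquad\forall\,z\in\Gamma.\tag{4.6}$$

In particular, the last two coordinates of an element of $\partial f(z)$ never vanish together. So $\Gamma$ contains no stationary point.

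Along any Lipschitz curve, at almost all times spent in $\Gamma$, the functions $g$ and $g_0$ have the same derivative, and the velocity is orthogonal to $\{0\}\times\mathcal N$. By (4.6), $g$ obeys (1.2) at those times. At almost all other times it does so by regularity. Thus $g$ is path differentiable.

Finally, if $\mathcal N$ is trivial, then for $z\in\Gamma$ and every direction $v$,

$$g'(z;v)=g_0'(z;v)=\max_{u\in\partial g_0(z)}\langle u,v\rangle\ge\max_{u\in\partial g(z)}\langle u,v\rangle\ge g'(z;v).$$

So $g$ is regular on $\Gamma$ as well. ∎

It remains to build gaining cycles from an arbitrary violation of (1.2). For a $C^1$ curve $\eta$, write

$$\{\langle v,\eta'(s)\rangle\mid v\in\partial h(\eta(s))\}=[a(s),\,a(s)+\omega(s)].$$

The function $a$ is lower semicontinuous, and $\omega\ge0$ is upper semicontinuous.

**LEMMA 4.2.** *Let $h$ be locally Lipschitz and not path differentiable. Then there are a $2\pi$-periodic $C^1$ curve $\eta$ and $\delta>0$ such that the closed set $E=\{\omega\ge\delta\}$ has positive measure and $\int_0^{2\pi}a<0$.*

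*Proof.* For every Lipschitz curve $x$, the derivative $(h\circ x)'$ lies a.e. in the interval $\langle\partial h(x),\dot x\rangle$. So for some curve this interval is nondegenerate on a subset of $[0,1]$ of positive measure. By (F2), the same is true for a $C^1$ curve, which we extend to a $2\pi$-periodic one. This gives $\eta$ and $\delta$.

Since $\int_0^{2\pi}(h\circ\eta)'=0$, we have $\int a\le0\le\int(a+\omega)$, and at least one inequality is strict. Reversing the orientation if necessary makes the first one strict. ∎

We start with the case of regular $g$. By (F1), $\partial h^\sharp$ is the product of the subdifferentials of its four terms. For $s\in\mathbb R^2$, put $\Psi(s)=(\eta(s_1),\eta(s_1),\eta(s_2),\eta(s_2))$. Then

$$\Psi'(s)^\top\partial h^\sharp(\Psi(s))=[-\omega(s_1),\omega(s_1)]\times[-\omega(s_2),\omega(s_2)].\tag{4.7}$$

The zero force is thus available everywhere, and every small force is available on $E^2=E\times E$. We use two velocities that both increase $s_1$ and $s_2$, so that the gaps of $E$ are crossed. A suitable metric makes the angle between them obtuse, which produces the gain.

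**THEOREM 4.3.** *Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz and not path differentiable, and let the stepsizes satisfy (2.2) and (2.4). Then there is a Clarke-regular $g:\mathbb R^{4n}\times\mathbb R^4\to\mathbb R$ such that the gradient method fails on $h^\sharp(x)+g(x,y)$.*

*Proof.* We construct a gaining cycle for $h^\sharp$ in $\mathbb R^2$ with the trivial null field. Let $e=(1,-1)$ and $J=(I+Kee^\top)^{1/2}$, where $K>0$ is chosen below. Put $y=Js$, $\Phi(y)=\Psi(J^{-1}y)$ and

$$G(s)=I+Kee^\top+\Psi'(s)^\top\Psi'(s).$$

We take $\xi=-J^{-1}G(s)v$ with a continuous periodic function $v$. Multiplying (4.1) by $J$ and using (4.7), we see that (4.1) and (4.2) become

$$G(s)(v-\dot s)\in\prod_{i=1}^2[-\omega(s_i),\omega(s_i)],\qquad-\int_0^T\langle G(s)v,\dot s\rangle\,dt>0.\tag{4.8}$$

By the density theorem, there is an interval $[s_0,s_0+2\ell]$ in which the complement of $E$ has measure at most $\ell/8$. Let $\bar v=(1,2)$. For $j\in\mathbb N$, solve on $[0,\ell]$ the equation

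$$\dot s=\bar v+\max\{0,\,1-j\operatorname{dist}(s,E^2)\}\,e,\qquad s(0)=(s_0,s_0).$$

Both coordinates have speed between $1$ and $2$. So the solution spends time at most $\ell/4$ outside $E^2$. A subsequence of these solutions converges uniformly to a curve with

$$\dot s=\bar v+\chi(t)e,\qquad0\le\chi\le1,\qquad\int_0^\ell\chi\ge\tfrac34\ell.$$

Since $E^2$ is closed, $\chi=0$ at almost all times with $s(t)\notin E^2$.

Take $v=\bar v$ on $[0,\ell]$. We have $\langle e,\bar v\rangle=-1$ and $\langle e,\dot s\rangle=2\chi-1$. Therefore

$$W_0:=-\int_0^\ell\langle G(s)\bar v,\dot s\rangle\ge K\int_0^\ell(2\chi-1)-C\ell\ge(K/2-C)\ell,$$

with $C$ independent of $K$. Fix $K>2C$.

Close the curve by a $C^1$ arc from $s(\ell)$ to $s(0)$ with velocity $\bar v$ at both ends, and take $v=\dot s$ on this arc. Then $v$ is continuous and periodic. By braking quickly, returning slowly and accelerating quickly, we can make $\int\|\dot s\|^2$ over the arc arbitrarily small. As $G$ is bounded, we can make the loss on the arc less than $W_0$. This gives the inequality in (4.8).

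Finally, replace $s(t)$ and $v(t)$ by $s(\lambda t)$ and $\lambda v(\lambda t)$, with $\lambda>0$. The gain is multiplied by $\lambda$. The vector $G(s)(v-\dot s)$ vanishes a.e. outside $E^2$, and has norm $O(\lambda)$ on $E^2$. For small $\lambda$ the inclusion in (4.8) also holds, and Theorem 4.1 applies. ∎

With a single copy of $h$ there is no cancellation in the gaps. We cross them using a strong force. On the remaining part of the curve, a null field absorbs that force almost entirely.

**THEOREM 4.4.** *Under the assumptions of Theorem 4.3, there is a path differentiable $g:\mathbb R^n\times\mathbb R^5\to\mathbb R$ such that the gradient method fails on $h(x)+g(x,y)$.*

*Proof.* We construct a gaining cycle for $h$ in $\mathbb R^3$. Take $\eta$ from Lemma 4.2, and put $b=\|\eta'\|^2$. Integrals and measures below refer to one period.

Let $-3\kappa<0$ be the mean of $a$. Let $c$ be a mollification of $a$ plus $2\kappa$, so that $c$ is continuous and has mean $-\kappa$. Put

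$$\phi=c-a,\qquad K=\{s\in\mathbb R\mid\phi(s)\ge\kappa\},\qquad B=4\sup|a|+4\kappa+1.$$

The set $K$ is closed, and $B+2\phi\ge1$. By refining the mollification, we can make the measure of its complement $K^c$ arbitrarily small.

Define a speed $\sigma(s)$, and a Lipschitz function $r(s)$ with $r(0)=0$, by

$$\sigma=\frac{B+2\phi}{1+2b},\qquad r'=\frac{\sigma+B}{2\sigma}\qquad\text{on }K^c,$$

$$\sigma=\frac{\phi-\epsilon B}{b+\epsilon^2+(1+\epsilon)^2},\qquad r'=-\epsilon\qquad\text{on }K.$$

Here $\epsilon=|K|^{-1}\int_{K^c}r'$, which makes $r$ periodic. On $K^c$, the function $r'$ is positive and bounded independently of the mollification. We may therefore assume that $\epsilon B\le\kappa/2$. Then $\sigma$ lies between two positive constants, and $dt=ds/\sigma(s)$ is a bi-Lipschitz change of time.

Let $\vartheta(y)$ be the polar angle of $(y_1,y_2)$, and let $e_\vartheta,e_3$ be the angular and vertical unit vectors. Choose a $C^1$ map $\Phi$ equal to $\eta(\vartheta(y)+y_3)$ near the cylinder $y_1^2+y_2^2=1$. On the cylinder, the gradient of $\vartheta+y_3$ is $q=e_\vartheta+e_3$. Set

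$$y=(\cos(s-r),\ \sin(s-r),\ r),\qquad\xi=-c(s)q-Be_3.$$

Then $x=\eta(s)$ and $A=\eta'(s)q^\top$. The gain is

$$W=-\int c\,ds-B\int r'\,ds=2\pi\kappa>0.$$

Since $aq\in A^\top\partial h(x)$, inclusion (4.1) follows if

$$R:=\dot y+(b\sigma-\phi)q-Be_3\in\mathcal N(y)\quad\text{a.e.}$$

On $K^c$ we have $\dot y=\frac{\sigma-B}2e_\vartheta+\frac{\sigma+B}2e_3$ and $b\sigma-\phi=\frac{B-\sigma}2$. Hence $R=0$ there. On $K$ we have $\dot y=\sigma\tau$, where $\tau=(1+\epsilon)e_\vartheta-\epsilon e_3$, and

$$\langle R,\tau\rangle=\sigma\|\tau\|^2+b\sigma-\phi+\epsilon B=0.$$

As $R$ is tangent to the cylinder, it is then a multiple of $e_3+\epsilon q$. Accordingly, let $\mathcal N(y)=\mathbb R(e_3+\epsilon q)$ on the compact set $Y$ traced for $s\in K$, and $\mathcal N(y)=\{0\}$ elsewhere. Its graph is closed.

To check that $\mathcal N$ is a null field, note that on the cylinder $e_3+\epsilon q$ is the gradient of any local branch of $\psi=y_3+\epsilon(\vartheta+y_3)$. The values of $\psi$ on $Y$ belong to the set $\{r(s)+\epsilon s\mid s\in K\}$. This set is null by (F4), because $r'+\epsilon=0$ a.e. on $K$. Applying (F4) to $\psi$ along any Lipschitz curve shows that its derivative vanishes at almost all times spent in $Y$. This is the required orthogonality, and Theorem 4.1 applies. ∎

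We can now answer the question raised in the introduction. By a *class* we mean a set of locally Lipschitz functions on Euclidean spaces that is closed under sums and under composition with coordinate projections.

**COROLLARY 4.5.** *Let $\mathcal C$ be a class satisfying one of the following conditions:*

*(a) it contains all Clarke-regular functions and is closed under change of sign;*

*(b) it contains all path differentiable functions.*

*Fix one stepsize sequence satisfying (2.2) and (2.4). Then the following are equivalent.*

*(i) Every member of $\mathcal C$ is path differentiable.*

*(ii) The conclusions of Theorem 3.1 hold for all problems (1.1) with $h_i,g_i\in\mathcal C$, and all parameters satisfying (2.2) and (2.3).*

*(iii) For every $f\in\mathcal C$ and almost every starting point, the run of the gradient method with the fixed stepsizes, if defined and bounded, has a Clarke stationary accumulation point.*

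*Proof.* Theorem 3.1 gives (i)⇒(ii), and (iii) follows from a special case of (ii). If (i) fails, then (iii) fails by Theorem 4.3 in case (a), and by Theorem 4.4 in case (b). ∎

*Remark 4.6.* Directional differentiability cannot replace regularity in [14], even together with smoothness almost everywhere. In $\mathbb R^2$, take distinct points $c^j$ outside $I=[0,1]\times\{0\}$ whose accumulation set is $I$. Put $h=\sum_jr_j\psi((\cdot-c^j)/r_j)$, where $\psi$ is smooth and supported in $\mathbb B$, with $\nabla\psi(0)=(1,0)$. Choose $r_j=o(\operatorname{dist}(c^j,I))$ so that the supports are disjoint and miss $I$.

Then $h$ is Lipschitz, everywhere differentiable and smooth off $I$, but (1.2) fails along $I$. The function $h^\sharp+g$ constructed in Theorem 4.3 has a sublinear directional derivative at every point, and is $C^1$ off a closed null set.

So far $g$ has been adapted to the stepsizes. If we use the freedom that Algorithm 2.1 leaves in the subgradients and tolerances, a fixed and simple $g$ suffices.

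**THEOREM 4.7.** *Let $h:\mathbb R^n\to\mathbb R$ be locally Lipschitz and not path differentiable. There are $\theta,M>0$ and a $C^1$ map $\Phi:\mathbb R^2\to\mathbb R^{4n}$ such that the regular function*

$$g(x,z,p)=\tfrac12z_1^2+z_2^2+\tfrac\theta2\|z-p\|^2+M\|x-\Phi(z)\|,\qquad z,p\in\mathbb R^2,$$

*has the following property. Consider Algorithm 2.1 without constraints or momentum, with $m=1$, $h_1=h^\sharp(x)$, $g_1=g$ and $\beta_k=\alpha_k$. For all stepsizes satisfying (2.2) and (2.4), it has a bounded run, with tolerances $o(\alpha_k)$, that has no accumulation point in $S$.*

*If (1.2) fails along an affine curve, then $\Phi$ can be taken affine, and $g$ is convex.*

*Proof.* Let $Q=\operatorname{diag}(1,2)$, $a_1=(3,-2)$, $a_2=(4,-3)$ and $T=1+\ln2$. Define a reference curve by $\bar z(t)=(e^{-t},e^{-2t})$ on $[0,\ln2]$. Continue it affinely to $\bar z(T)=(-1,-1)$, and then by $\bar z(t+T)=-\bar z(t)$. It is periodic, never vanishes, and has a bounded primitive $V$.

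We call $[0,\ln2)$ and its shifts by multiples of $T$ the *coasting* intervals. On them $\dot{\bar z}=-Q\bar z$. The remaining unit intervals are the *driving* intervals. Evaluation at the endpoints of the first one gives

$$\langle a_i,\dot{\bar z}\rangle\le-2,\qquad\langle a_i,-Q\bar z\rangle\le-\tfrac12,\qquad i=1,2,\tag{4.9}$$

throughout that interval. The signs alternate on the subsequent ones.

The number $\theta$ will be a small absolute constant, and all constants in $O(\theta)$ are absolute. Take $\eta$ from Lemma 4.2, or take the affine curve if there is one. Shift and slow down its parameter, and redefine $\delta$, so that $0$ is a density point of $E=\{\omega\ge\delta\}$ and

$$\Phi(z)=\Psi(\langle a_1,z\rangle,\langle a_2,z\rangle)$$

satisfies $\|\Phi'\|\le\theta$. Let $M-1$ bound the subgradients of $h^\sharp$ on $\Phi(\mathbb B)$.

*Reduction to the variables $(z,p)$.* Write $A_k=\Phi'(z^k)$. It suffices to find a bounded sequence with $\|z^k\|\le1$, $\|z^{k+1}-z^k\|\le\alpha_k$ and $\liminf\|z^k-p^k\|>0$, such that for large $k$

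$$\begin{aligned}z^{k+1}&=z^k-\alpha_k(I+A_k^\top A_k)^{-1}\big(Qz^k+\theta(z^k-p^k)+c^k\big)+o(\alpha_k),\\p^{k+1}&=p^k+\theta\alpha_k(z^k-p^k),\end{aligned}\tag{4.10}$$

where $c^k=A_k^\top w^k$ and $w^k\in\partial h^\sharp(\Phi(z^k))$.

Indeed, put $x^k=\Phi(z^k)$ and $\lambda^k=(x^k-x^{k+1})/\alpha_k-w^k$. Then $\|\lambda^k\|\le M$, so $(\lambda^k,-A_{k+1}^\top\lambda^k,0)$ is a subgradient of the penalty term at the new iterate. With this subgradient, the $x$-component of the residual in (2.1) is zero. The other components are $o(\alpha_k)$, by (4.10) and the relation $x^{k+1}-x^k=A_k(z^{k+1}-z^k)+o(\alpha_k)$. Moreover, every point of $S$ satisfies $z=p$.

By (4.7), the choice $c^k=0$ is always possible. Every $c^k$ in a fixed ball around zero is possible when $z^k$ belongs to

$$Z=\{z\mid\langle a_i,z\rangle\in E,\ i=1,2\}.$$

Now measure $z$ and $p$ in units of a small number $\rho$. This preserves the form of (4.10), while $E$ and the ball are magnified by $1/\rho$. For small $\rho$, every bounded velocity needed below is available on $Z$. The required bounds on $z^k$ and its increments will then also hold in the original units.

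Let $\ell_j$ be the lengths of the gaps of the magnified set $E$ that meet $[-10,10]$. Their sum tends to zero with $\rho$. We can thus choose $\rho$, and weights $m_j\ge1$ tending to infinity if there are infinitely many gaps, such that

$$2\sum_j(4+\Lambda m_j)\ell_j\le\theta.\tag{4.11}$$

The function $g$ does not depend on $\rho$.

*Definition of the run.* Start at a large index $k_0$ from $z^{k_0}=(1,1)$ and $p^{k_0}=0$, and put $t_k=\alpha_{k_0}+\dots+\alpha_{k-1}$. Earlier iterates can be taken equal to this one, since (2.3) does not restrict finitely many tolerances.

In a driving interval, let $k'$ be the first index, and let $d$ be the value of $\bar z$ at the end of the interval minus $z^{k'}$. Whenever $t_k$ lies in this interval and $z^k\in Z$, choose $c^k$ so that the step in (4.10) is $\alpha_kd$. At all other iterations take $c^k=0$.

If step $k$ puts a coordinate $\langle a_i,z\rangle$ into a gap with $m_j\ell_j<\alpha_k$, round that coordinate to an endpoint of the gap. Each fixed gap eventually ceases to qualify, and $a_1,a_2$ form a basis. Hence the rounding displacements are $o(\alpha_k)$. Choose $k_0$ so that they are at most $\theta\alpha_k$, and $\alpha_k\le\theta$, for all $k\ge k_0$.

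*Tracking the reference curve.* Put $e^k=z^k-\bar z(t_k)$. We claim that $e^k=O(\theta)$. We argue up to the first index at which $\|e^k\|$ exceeds a small absolute number $r_0$. Until then, $\|z^k\|\le2$ and $\|p^k\|\le2$.

In a coasting interval, $z^{k+1}=(I-\alpha_kQ)z^k+\alpha_kO(\theta)$. The matrix $I-\alpha_kQ$ is nonexpansive, so $\|e^k\|$ grows by at most $O(\theta)$ over the interval.

In a driving interval, (4.9) shows that every step moves each coordinate $\langle a_i,z\rangle$ by at least $\alpha_k/4$, in a fixed direction, provided $r_0$ and $\theta$ are small. Consider the steps that start with a given coordinate in gap $j$. All but the last have total duration at most $4\ell_j$. The last has duration $\alpha_k\le\Lambda\alpha_{k-1}\le\Lambda m_j\ell_j$, because that coordinate was not rounded.

By (4.11), the steps starting outside $Z$ therefore have total duration at most $\theta$. It follows that $z^k=z^{k'}+(t_k-t_{k'})d+O(\theta)$, and hence

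$$e^k=\big(1-(t_k-t_{k'})\big)e^{k'}+O(\theta),$$

up to and including the first index after the interval. Each driving interval thus resets the error to $O(\theta)$, whatever its value was at the start. For small $\theta$ the bound $r_0$ is never exceeded, which proves the claim.

Finally, the vectors $\tilde p^k=p^k-\theta V(t_k)$ satisfy

$$\tilde p^{k+1}=(1-\theta\alpha_k)\tilde p^k+\theta\alpha_kO(\theta).$$

So $p^k=O(\theta)$, and $\|z^k-p^k\|\ge\min_t\|\bar z(t)\|-O(\theta)>0$. ∎

For univariate losses and penalties, this gives a criterion in elementary terms.

**COROLLARY 4.8.** *For a locally Lipschitz $h:\mathbb R\to\mathbb R$, the following are equivalent.*

*(i) The function $h$ is an indefinite integral of a locally Riemann integrable function.*

*(ii) For every $n$, all real $c_1,\dots,c_n$ and every convex $g:\mathbb R^n\to\mathbb R$, each bounded run of Algorithm 2.1 with $m=1$, $h_1(x)=\sum_ic_ih(x_i)$, $g_1=g$ and $D=\mathbb R^n$ has an accumulation point in $S$.*

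*Proof.* If $\partial h$ is a singleton a.e., then any selection of $\partial h$ is continuous a.e., which gives (i). Conversely, (i) and (F1) imply that $\partial h$ is a singleton a.e.

In that case $h$ is path differentiable by (F4). So is $h_1$, and Theorem 3.1 gives (ii). Otherwise, (1.2) fails along an affine curve, and Theorem 4.7 contradicts (ii). ∎

## 5. Concluding remarks.

Among classes closed under sums, differences and adding dummy variables, the convergence theorem for Clarke-regular functions has a largest extension, namely the path differentiable functions. Even without closure under differences, no further function can be added to that class. The restriction thus comes from the methods themselves, and a different Lyapunov function or proof technique cannot remove it.

These results do not characterize the individual functions on which the methods converge, as Example 3.2 shows. They also do not cover methods that inject noise at every iteration. The negative results assume (2.4), and we have not tried to minimize the number of copies of $h$ or of additional variables.
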